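# The best decay rate of a viscously damped uniform Timoshenko cantilever

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how fast viscous damping can make a uniform Timoshenko cantilever decay. The damping consists of two arbitrary nonnegative integrable profiles and two tip dampers. Let $\sigma$ be the slenderness, let $\tau$ be the sum of the two wave travel times, and fix the ratio of the wave speeds. If the speeds differ, the best exponential rate is finite and comparable to $\tau^{-1}\log(1+1/\sigma)$ for all $\sigma>0$. For every speed ratio, it is asymptotic to $\tau^{-1}\log(1/\sigma)$ as $\sigma\to0$, and an explicit Lyapunov function certifies this asymptotic rate for matched tip dampers. An example shows that, for small $\sigma$, two point dampers at midspan do better than all these dampings.

## I. Introduction

Viscous damping is the simplest way to suppress the vibrations of a flexible structure. For the Timoshenko beam, exponential stability is known under boundary damping [1] and under distributed damping [2]. Mattioni, Wu and Le Gorrec [3] considered a cantilever with space-varying damping and tip dampers, and obtained an explicit bound $Me^{-wt}$ from a Lyapunov function. They observed that their rate is conservative. Explicit rates for port-Hamiltonian (PH) systems have also been derived by multipliers [4]. These results bound the decay rate from below for a given damping. We ask how large $w$ can be when both the method of proof and the damping are free.

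For a uniform string there is no limit. A matched end damper stops it in finite time, and Castro and Cox [5] showed that bounded distributed dampings give arbitrarily large rates when both ends are fixed; see also [6]. Interior point dampers were studied in [7], and the midpoint was identified as their best location on a fixed-free string in [8]. For Timoshenko beams, active backstepping feedback gives arbitrarily large rates [9]. The closest spectral results for viscous damping are those of Lunyov and Malamud [10]. They describe the high-frequency eigenvalues for a fixed damping, which does not give a bound uniform in the damping.

We prove that a uniform cantilever with distinct wave speeds has such a bound, and we find its order for every slenderness. For short beams we find the exact leading term. The results for short and for slender beams also hold for equal speeds. The main difficulty is that the damping may accumulate without bound near the clamp, as it does in [5]. Two ingredients come from earlier work: exponential Lyapunov weights [11], and differential equations for minors, used in [10] to compare coupled and decoupled determinants.

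Section II collects the analytic tools. Section III contains the model, the main result (Theorem III.8) and the example. Section IV lists what remains open.

## II. Preliminaries

### A. Useful results on analytic functions

We write $\langle\lambda\rangle=\max(1,|\lambda|)$. Besides the theorems of Montel and Hurwitz and the two-constants theorem [12], we use three classical facts.

*Harnack's inequality.* If $f$ is analytic and zero-free for $|\lambda|\le r$, with $f(0)=1$ and $|f|\le e^H$, then $\log|f(\lambda)|\le2H|\lambda|/r$.

*Hadamard's theorem.* A zero-free entire function of exponential type has the form $Ce^{\beta\lambda}$.

*Wiener's lemma.* A finite measure whose Fourier transform vanishes at infinity has no atoms.

**Lemma II.1.** Let $\Lambda_n\to\infty$, let $r,t>0$, and let $f_n$ be analytic for $|\lambda|<r\Lambda_n$.

i) Suppose that $f_n$ is zero-free, that $\log|f_n(\lambda)|\le t|\operatorname{Re}\lambda|+o(\Lambda_n)$ uniformly, and that equality holds up to $o(\Lambda_n)$ for $\lambda>0$. Then, for each $r'<r$, $\log|f_n(\lambda)|=t\operatorname{Re}\lambda+o(\Lambda_n)$ uniformly for $|\lambda|\le r'\Lambda_n$.

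ii) Suppose that $|f_n(\lambda)|\le C\langle\lambda\rangle^Ce^{|\operatorname{Re}\lambda|}$, and that $\liminf_ne^{-s}|f_n(-s)|\ge c>0$ for every fixed $s\ge1$. Then, for $0<\alpha<\beta<r$, there are $s_n\in[\alpha\Lambda_n,\beta\Lambda_n]$ with $\log|f_n(-s_n)|=s_n+o(\Lambda_n)$.

*Proof.* i) The harmonic functions $\Lambda_n^{-1}\log|f_n(\Lambda_nz)|$ are bounded above, and bounded below at $r/2$, so they are precompact. Every limit is at most $t\operatorname{Re}z$ on the right half-disc, with equality at $r/2$. It therefore equals $t\operatorname{Re}z$ on the whole disc.

ii) The function $g_n(s)=e^{-s}f_n(-s)/(C(1+s)^C)$ has modulus at most one on the right half-disc. Let $M_n$ be its maximum modulus on $[\alpha\Lambda_n,\beta\Lambda_n]$. By scaling and Hopf's lemma, the harmonic measure of this slit at a fixed $s\ge1$ is at least $c's/\Lambda_n$ for large $n$, with $c'$ independent of $s$. Hence $\log|g_n(s)|\le c'(s/\Lambda_n)\log M_n$, and
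$$\liminf_n\Lambda_n^{-1}\log M_n\ge-C'\log(2+s)/s .$$
Now let $s\to\infty$. ∎

### B. Decay rate of a semigroup

The *decay rate* $\omega$ of a contraction semigroup $T(t)$ on a Hilbert space is the supremum of all $w$ such that $\|T(t)\|\le Me^{-wt}$ for some $M$. The generator has no eigenvalue with $\operatorname{Re}\lambda>-\omega$. Conversely, if its resolvent exists and is bounded for $\operatorname{Re}\lambda\ge-s$, then $\omega\ge s$ by the Gearhart–Prüss theorem [13].

## III. Main result

### A. Port-Hamiltonian formulation and characteristic determinant

Let $\rho,I_\rho,K,EI,L$ be positive constants. For $0<X<L$ consider
$$
\begin{aligned}
&\rho w_{tt}=K(w_X-\phi)_X-\gamma_1w_t,\\
&I_\rho\phi_{tt}=EI\phi_{XX}+K(w_X-\phi)-\gamma_2\phi_t,\\
&w=\phi=0\quad\text{at }X=0,\\
&K(w_X-\phi)=-k_1w_t,\qquad EI\phi_X=-k_2\phi_t\quad\text{at }X=L,
\end{aligned}\tag{1}
$$
where $0\le\gamma_i\in L^1(0,L)$ and $k_i\ge0$. The tip conditions have the dissipative sign. The dampings of [3] are included by taking $k_i=\gamma_i(L)$.

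Define the impedances, travel times and slenderness by
$$Z_1=\sqrt{\rho K},\quad Z_2=\sqrt{I_\rho EI},\quad \tau_1=L\sqrt{\rho/K},\quad \tau_2=L\sqrt{I_\rho/EI},\quad \sigma=L\sqrt{Z_1/Z_2}.$$
Put $\tau=\tau_1+\tau_2$ and $t_i=\tau_i/\tau$, so that $t_1+t_2=1$. We use $x=X/L$, measure time in units of $\tau$, and set
$$p=(\sqrt{Z_1}\,w_t,\ \sqrt{Z_2}\,\phi_t),\qquad q=\big(K(w_X-\phi)/\sqrt{Z_1},\ EI\phi_X/\sqrt{Z_2}\big).$$
Then (1) becomes the PH system
$$\Theta\dot p=q'+\sigma N^Tq-Dp,\qquad\Theta\dot q=p'-\sigma Np,\qquad p(0)=0,\quad q(1)=0.\tag{2}$$
Here $\Theta=\operatorname{diag}(t_1,t_2)$, $N=e_1e_2^T$ and $D=\operatorname{diag}(a_1,a_2)$, where
$$a_i=(L\gamma_i(Lx)\,dx+k_i\delta_1)/Z_i$$
and $\delta_x$ is the Dirac mass at $x$. Functions are right-continuous in $x$, so $q(1)$ includes the jump caused by the tip dampers.

We call these dampings *admissible*, and define
$$\omega^*(\sigma)=\sup\{\omega:\ (a_1,a_2)\text{ admissible}\}.$$
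The best rate in physical time is $\omega^*/\tau$. We also need (2) for arbitrary finite nonnegative measures $a_i$ on $(0,1]$. We put $\mu=a_1+a_2$. The numbers $t_1,t_2$ are fixed throughout, and constants may depend on them.

On $\mathcal V=\{U=(u,v)\in H^1(0,1)^2:U(0)=0\}$ define the forms
$$\mathfrak k=\int\Big(\frac{|u'-\sigma v|^2}{t_1}+\frac{|v'|^2}{t_2}\Big),\qquad\mathfrak m=\int(t_1|u|^2+t_2|v|^2),\qquad\mathfrak d=\int|u|^2da_1+\int|v|^2da_2 .$$
With $p=\dot U$ and $q=\Theta^{-1}(U'-\sigma NU)$, system (2) reads $\mathfrak m(\ddot U,\cdot)+\mathfrak d(\dot U,\cdot)+\mathfrak k(U,\cdot)=0$. It generates a contraction semigroup by the Lax–Milgram and Lumer–Phillips theorems. Let $\mathbf D,\mathbf M$ be the compact nonnegative operators representing $\mathfrak d,\mathfrak m$ on $(\mathcal V,\mathfrak k)$.

The eigenvalue equation is
$$p'=\lambda\Theta q+\sigma Np,\qquad q'=(\lambda\Theta+D)p-\sigma N^Tq.\tag{3}$$
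Let $(P,Q)$ be its matrix solution with $P(0)=0$ and $Q(0)=I$, and set $\Delta(\lambda)=\det Q(1)$. This function is entire and $\Delta(0)=1$. Its zeros are the eigenvalues, that is, the points where $I+\lambda\mathbf D+\lambda^2\mathbf M$ is not invertible.

If $[-R,0]$ contains no eigenvalue, this self-adjoint operator stays positive there by continuity. Thus
$$s\,\mathfrak d\le\mathfrak k+s^2\mathfrak m\qquad(0\le s\le R).\tag{4}$$

For $\sigma=0$, system (3) splits into two strings with states $(p_i,q_i)$. Denote the basis of this two-dimensional state space by $e_p,e_q$. The transfer matrix of string $i$ is
$$\Phi_i(x,z)=\sum_{k\ge0}\int_{z<r_1<\dots<r_k\le x}E_i(x-r_k)JE_i(r_k-r_{k-1})\cdots JE_i(r_1-z)\,da_i(r_1)\cdots da_i(r_k),\tag{5}$$
where $J=e_qe_p^T$ and
$$E_i(x)=\begin{pmatrix}\cosh\lambda t_ix&\sinh\lambda t_ix\\ \sinh\lambda t_ix&\cosh\lambda t_ix\end{pmatrix}.$$
It has determinant one, and
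$$\|\Phi_i(x,z)^{\pm1}\|\le\exp\big(t_i|\operatorname{Re}\lambda|(x-z)+a_i((z,x])\big).\tag{6}$$
Superscripts $p,q$ denote components. The characteristic determinant of string $i$ is $\Delta_i=\Phi_i^{qq}(1,0)$.

Let $[f,g]$ be the minor of $\binom PQ$ formed from the rows $f,g$. For $f,g\in\{p,q\}$ put $y_{fg}=[f_1,g_2]$ and $e_{fg}=e_f\otimes e_g$. Set $y=\sum y_{fg}e_{fg}$ and $h=[p_2,q_2]$. Then $y(0)=e_{qq}$, $h(0)=0$ and $\Delta=y_{qq}(1)$.

**Lemma III.1.** With $\Phi=\Phi_1\otimes\Phi_2$,
$$y(x)=\Phi(x,z)y(z)+2\sigma\int_z^x\Phi(x,r)e_{pq}\,h(r)\,dr,\qquad h(x)=h(z)+\sigma\int_z^xy_{qp}.\tag{7}$$
For $\lambda\ge0$, all components of $y$ and $h$ are nonnegative.

*Proof.* By (3), $[p_2,q_2]'=\sigma y_{qp}=-[p_1,q_1]'$, so $[p_1,q_1]=-h$. The only term containing $\sigma$ in the equation for $y$ is $\sigma([p_2,q_2]-[p_1,q_1])=2\sigma h$, which occurs in $y_{pq}'$. The other terms, including the jumps, are those of the two strings. Variation of constants gives (7). For $\lambda\ge0$ its kernels are nonnegative by (5). ∎

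The next lemma removes the damping near the clamp from the estimates. A subscript $x$ on a form restricts its integrals to $(0,x)$.

**Lemma III.2.** Fix $\sigma_0$ and $0<\theta<1$. There are $c_0\in(0,1)$ and $C$ with the following properties. Let $\sigma\le\sigma_0$, $R\ge1/\theta$ and $\eta=c_0/R$. Suppose that an admissible damping has no eigenvalue in $[-R,0]$.

i) For $1\le s\le R$ and $x<1$ with $sx\le1$, we have $s\mathfrak d_x\le(1+Csx)\mathfrak k_x$. Moreover, $\mu([x,2x])\le C$ for $x\ge\eta$.

ii) For $|\lambda|\le\theta R$, the matrix $Q(\eta)$ is invertible. After $y,h$ are divided by $\det Q(\eta)$,
$$y(\eta)=(G_{11},1)\otimes(G_{22},1)-G_{12}^2e_{pp},\qquad h(\eta)=G_{12},\tag{8}$$
where the $G_{ij}$ are analytic in $\lambda$, $|G_{ii}|\le C$ and $|G_{12}|\le C\sigma$.

iii) With the same normalization and range of $\lambda$,
$$|y(x)-e_{qq}|+|h(x)|\le C|\lambda|x\quad(\eta\le x\le c_0/\langle\lambda\rangle),\qquad|y(1)|\le C\langle\lambda\rangle^Ce^{|\operatorname{Re}\lambda|}.\tag{9}$$

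*Proof.* i) We have $|U(x)|^2\le Cx\mathfrak k_x$ and $\mathfrak m_x\le Cx^2\mathfrak k_x$. Continue $U$ to $r>x$ by $U(x)(1-s(r-x))_+$. This adds at most $Cs|U(x)|^2$ to $\mathfrak k+s^2\mathfrak m$, so (4) gives the first claim, with a constant independent of $c_0$.

For the second claim, apply (4) with $s=\min(R,1/x)$ and $u(r)=v(r)=\min(r/x,1,(3-r/x)_+)$. This gives $\mu([x,2x])\le C/(sx)\le C/c_0$.

ii) Let $x\le c_0/\langle\lambda\rangle$ and use i) with $s=\langle\lambda\rangle/\theta$. If $c_0$ is small, then
$$|\lambda|\mathfrak d_x+|\lambda|^2\mathfrak m_x\le\tfrac{1+\theta}2\,\mathfrak k_x .$$
Take a solution of (3) with $p(0)=0$ and $\lambda\ne0$, and put $U=p/\lambda$. Integration by parts gives
$$(\mathfrak k_x+\lambda\mathfrak d_x+\lambda^2\mathfrak m_x)(U,W)=q(x)\cdot\overline{W(x)}\qquad(W\in\mathcal V).$$
The choice $W=U$ yields $\mathfrak k_x(U)\le Cx|q(x)|^2$. Hence $Q(x)$ is invertible, and $G(x)=P(x)Q(x)^{-1}$ satisfies $\|G(x)\|\le C|\lambda|x$. Both facts are immediate for $\lambda=0$.

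If $q(x)=e_2$, the choice $W=(u,0)$ yields $\|u'\|_{L^2(0,x)}\le C\sigma\|v\|_{L^2(0,x)}\le C\sigma x^{3/2}$. Thus $|G_{12}(x)|\le C\sigma|\lambda|x^2$. The identity $[p_1,q_1]=-h$ says that $G$ is symmetric. The minors of $\binom GI$ at $x=\eta$ are given by (8).

iii) The logarithmic derivative of $\det Q$ is $\operatorname{tr}((\lambda\Theta+D)G)$. Summing i) over dyadic intervals gives $\int_\eta^xr\,d\mu\le Cx$. Therefore $\det Q(x)/\det Q(\eta)=1+O(|\lambda|x)$, which proves the first estimate. The mass of $\mu$ on $[c_0/\langle\lambda\rangle,1]$ is at most $C+C\log\langle\lambda\rangle$. The second estimate follows from (6), (7) and Gronwall's inequality. ∎

### B. Stability analysis

Let $\Omega_1\le\Omega_2\le\dots$ be the undamped frequencies, so that the eigenvalues of $\mathbf M$ are $\Omega_k^{-2}$. On an interval of length $l$ at whose left end $U$ vanishes, Poincaré's inequality gives $\mathfrak m\le2(l^2+\sigma^2l^4)\mathfrak k$. The min–max principle, with $n$ equal intervals, and the test function $(\sigma x^2/2,x)$ give
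$$\Omega_{2n-1}^{-2}\le2(n^{-2}+\sigma^2n^{-4}),\qquad\Omega_1\le C/\sigma.\tag{10}$$

We begin with the rates that can be achieved.

**Proposition III.3.** We have $\omega^*(\sigma)\ge\Omega_1\ge(2+2\sigma^2)^{-1/2}$. The matched tip dampers $a_1=a_2=\delta_1$ give
$$\omega\ge\log(\sqrt{t_1t_2}/\sigma)-1.$$

*Proof.* If $\mathfrak d=2s\mathfrak m$ with $0<s<\Omega_1$, then $e^{st}U$ solves a conservative equation with coercive stiffness $\mathfrak k-s^2\mathfrak m$. This proves the first claim.

For the second, put $s=\log(\sqrt{t_1t_2}/\sigma)$, which we may assume positive. Define
$$r_i^\pm=q_i\pm p_i,\qquad n_i^2=\sum_\pm e^{\pm2st_ix}|r_i^\pm|^2,\qquad V=\int_0^1(t_1n_1^2+t_2n_2^2).$$
The functional $V$ is equivalent to the energy. We have $t_i\dot r_i^\pm=\pm(r_i^\pm)'+f_i^\pm$, where $f_1^\pm=-\sigma p_2$ and $f_2^\pm=\pm\sigma q_1$. Since $r_i^+(0)=r_i^-(0)$ and $r_i^+(1-)=0$, the boundary terms in $\dot V$ are nonpositive. Also
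$$|p_i|,|q_i|\le e^{st_i}n_i/\sqrt2,\qquad\sum_\pm e^{\pm2st_ix}|r_i^\pm|\le\sqrt2\,e^{st_i}n_i .$$
Along classical solutions, therefore,
$$\dot V\le-2sV+4\sigma e^s\int n_1n_2\le-2(s-1)V.\qquad∎$$

The next proposition treats slender beams.

**Proposition III.4.** There is $A$ such that, for $\sigma\ge A$, every damping has an eigenvalue with $|\lambda|\le A/\sigma$.

*Proof.* Take $A$ large, put $R=A/\sigma\le1$ and $n=\lceil2\sqrt A\rceil$, and suppose that there is no such eigenvalue. By (10), $\Omega_{2n-1}\ge R$ and $R^2\|\mathbf M\|\le4A^2$. By (4), $\mathbf D\le R^{-1}I+R\mathbf M$.

Split off the $2n$ largest eigenvalues of each operator. This gives $\mathbf M=\mathbf M_0+\mathbf M_1$ and $\mathbf D=\mathbf D_0+\mathbf D_1$ with nonnegative summands. The ranks of $\mathbf M_1,\mathbf D_1$ are at most $2n$, while $\|\mathbf M_0\|\le R^{-2}$ and $\|\mathbf D_0\|\le2/R$.

For $|\lambda|\le R/4$, the operator $\mathbf S=I+\lambda\mathbf D_0+\lambda^2\mathbf M_0$ satisfies $\|\mathbf S-I\|\le9/16$. On this disc the function
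$$f(\lambda)=\det\big(I+\mathbf S^{-1}(\lambda\mathbf D_1+\lambda^2\mathbf M_1)\big)$$
is zero-free, with $f(0)=1$ and $|f|\le(5A^2)^{4n}$. At $\lambda=\Omega_1\le CR/A$, positivity and $\|\Omega_1^2\mathbf M_1\|=1$ give $f\ge1+16/25$. Harnack's inequality now gives $\log(41/25)\le CA^{-1/2}\log(5A^2)$, which is false for large $A$. ∎

We next identify the possible limits of dampings whose eigenvalues escape to infinity.

**Proposition III.5.** Let $\sigma_n\to\sigma\in[0,\infty)$, and let admissible dampings $(a_{1,n},a_{2,n})$ have no eigenvalue in $|\lambda|\le R_n$, where $R_n\to\infty$. Assume that $\sigma=0$ or $t_1\ne t_2$. Then $\sigma=0$. Moreover, along a subsequence there are $\zeta_n\to0$, with $\zeta_n\ge1/R_n$, such that each $a_{i,n}|_{(\zeta_n,1]}$ converges weakly on $[0,1]$ to $\delta_1$ or to $2\delta_{1/2}$.

*Proof.* Fix $\theta$, normalize the minors as in Lemma III.2, and put $F_n=y_{qq,n}(1)$. These functions are zero-free, real on the real axis, and equal to one at the origin. By (9) and the theorems of Montel, Hurwitz and Hadamard, a subsequence converges to $e^{\beta\lambda}$ with $-1\le\beta\le1$.

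For $s>0$, positivity and the terms $k=0,1$ of (5) give
$$F_n(s)\ge\tfrac14e^{s(1-\eta_n)}\prod_i\Big(1+\tfrac12\int_{(\eta_n,1]}(1-e^{-2st_i(r-\eta_n)})\,da_{i,n}(r)\Big).\tag{11}$$
Hence $\beta=1$, and $\limsup_na_{i,n}([x,1])\le6$ for every $x>0$. A diagonal argument provides $\zeta_n$ such that $a_{i,n}|_{(\zeta_n,1]}$ converges weakly to a finite measure $a_i$ with no mass at zero.

Since $J^2=0$, the integrands in (5) remain continuous when extended by zero to unordered points. The transfer matrices therefore converge boundedly, except when an endpoint is an atom in $(0,1)$. By (9), $(y_n,h_n)(\zeta_n)\to(e_{qq},0)$. Dominated convergence in the Neumann series of (7) gives
$$y_n(1)\to y(1)\quad\text{for each fixed }\lambda,\tag{12}$$
where $y$ belongs to the limit beam. That beam thus has $\Delta=e^\lambda$.

We claim that $\Delta-\Delta_1\Delta_2\to0$ for $\lambda=\mathrm i\xi$ as $|\xi|\to\infty$. This is clear if $\sigma=0$, so let $t_1\ne t_2$. The matrices $E_i(-x)\Phi_i(x,0)$ have variation bounded uniformly in $\xi$. Thus the entries of $\Phi(x,0)$ are combinations of the functions $e^{\mathrm i\xi(\pm t_1\pm t_2)x}$, with coefficients of uniformly bounded size and variation. Their primitives are $O(1/|\xi|)$ by integration by parts. Then (7) and Gronwall's inequality give $h=O(1/|\xi|)$, which proves the claim.

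By (5), $e^{-t_i\lambda}\Delta_i(\lambda)$ is the Laplace transform of a finite real measure $\nu_i$ on $[0,2t_i]$. Let $\kappa_i=a_i(\{1\})$, let $m_{ij}$ be the masses of the interior atoms of $a_i$, and let $m_i^c$ be its nonatomic mass. Letting $\lambda\to\pm\infty$ in (5) and summing the series gives
$$
\begin{aligned}
\nu_i(\{0\})&=\frac{1+\kappa_i}2\,e^{m_i^c/2}\prod_j\Big(1+\frac{m_{ij}}2\Big),\\
\nu_i(\{2t_i\})&=\frac{1-\kappa_i}2\,e^{-m_i^c/2}\prod_j\Big(1-\frac{m_{ij}}2\Big).
\end{aligned}\tag{13}
$$
By the claim and Wiener's lemma, the discrete parts satisfy $\nu_1^d*\nu_2^d=\delta_0$. Their Laplace transforms are therefore zero-free. By Hadamard's theorem each $\nu_i^d$ is a single atom, which lies at zero by (13). Thus
$$\nu_1(\{2t_1\})=\nu_2(\{2t_2\})=0,\qquad\nu_1(\{0\})\,\nu_2(\{0\})=1.$$
For each $i$, the first condition forces $\kappa_i=1$ or some $m_{ij}=2$. In either case $\nu_i(\{0\})\ge1$, with equality only if $a_i$ has no other mass. Hence $a_i=\delta_1$ or $a_i=2\delta_{x_i}$.

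Now $\nu_i$ is discrete, so $\Delta_i=e^{t_i\lambda}$. Since $2\delta_{x_i}$ gives $\Delta_i=e^{t_i\lambda}+\sinh(t_i\lambda(2x_i-1))$, we get $x_i=1/2$. Finally, if $\sigma>0$, positivity in (7) gives $\Delta(1)>\Delta_1(1)\Delta_2(1)=e$, a contradiction. ∎

The midpoint limit is excluded by using the eigenvalues of all frequencies.

**Proposition III.6.** If the decay rates in Proposition III.5 satisfy $\omega_n>R_n$, then both limits are $\delta_1$.

*Proof.* We first study the interval $[0,\zeta]$, where $\zeta=\zeta_n$. For a solution of (3) with $p(0)=0$, put
$$\mathsf e=|p|^2+|q|^2,\qquad\mathcal E(x)=\int_0^x\mathsf e,\qquad\pi_i=\operatorname{Re}\bar p_iq_i,\qquad S=|\operatorname{Re}\lambda|+\sigma_n .$$
Equation (3) gives $\pi_i'\ge-S\mathsf e$, so $\pi_i\ge-S\mathcal E$. It also gives
$$\mathsf e'\ge-2S\mathsf e+2\sum_ia_i\pi_i\ge-2S\mathsf e-2S\mu\mathcal E.$$
Lemma III.2 i), with $s=1/\zeta$, gives $\int_0^\zeta\mathcal E^2d\mu\le C\zeta\int_0^\zeta\mathsf e^2$. Moreover, $\mathcal E(\zeta)^2\le\zeta\int_0^\zeta\mathsf e^2$. Integration by parts yields
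$$\int_0^\zeta\mathsf e^2\le\mathcal E(\zeta)\mathsf e(\zeta)+CS\zeta\int_0^\zeta\mathsf e^2.$$
On any fixed vertical strip, for large $n$, we obtain $\mathcal E(\zeta)\le2\zeta\mathsf e(\zeta)$. Consequently
$$|q_i-p_i|^2\le|q_i+p_i|^2+8S\zeta\,\mathsf e\qquad\text{at }x=\zeta.$$
Thus $(Q+P)(\zeta)$ is invertible. The matrix $\mathcal R_n=(Q-P)(Q+P)^{-1}|_{x=\zeta}$ has off-diagonal entries $o(1)$ and diagonal entries of modulus at most $1+o(1)$, uniformly on the strip.

Let $\xi_n$ be any real sequence, and put $\lambda=\mathrm i\xi_n+z$. By the theorems of Montel and Liouville, a subsequence of $\mathcal R_n$ converges locally uniformly in $z$ to a constant matrix $\operatorname{diag}(\varrho_1,\varrho_2)$ with $|\varrho_i|\le1$. By (6), (7) and $\sigma_n\to0$, along a further subsequence
$$\frac{\Delta_n(\mathrm i\xi_n+z)}{\det(Q+P)(\zeta_n)}\to g_1(z)g_2(z),\qquad g_i=\lim_n\tfrac12e_q^T\Phi_{i,n}(1,\zeta_n)\binom{1-\varrho_i}{1+\varrho_i}.$$
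For a single string,
$$d\pi_i=t_i\operatorname{Re}\lambda\,(|p_i|^2+|q_i|^2)\,dx+|p_i|^2da_i.\tag{14}$$
The solution defining $g_i$ starts with $\pi_i\ge0$, and its norm is bounded above and below by (6). At $z=1$, equation (14) therefore keeps $|q_i(1)|$ away from zero. By Hurwitz's theorem, $g_1$ and $g_2$ have no zeros.

Suppose that the limit for string $j$ is $2\delta_{1/2}$. Choose intervals $I_n$ shrinking to $1/2$ that carry all but $o(1)$ of the mass of $a_{j,n}|_{(\zeta_n,1]}$. Let $M_n(\xi)$ be the transfer matrix across $I_n$ at $\lambda=\mathrm i\xi$, in the coordinates $(q_j+p_j,q_j-p_j)$.

Its lower left entry at $\xi=0$ is $a_{j,n}(I_n)/2$, which tends to $1$. For fixed $n$, this entry tends to zero as $\xi\to\infty$. Indeed, $a_{j,n}$ has an integrable density on $I_n$, and each off-diagonal term of (5) has a nonconstant affine phase, so the Riemann–Lebesgue lemma applies. We can therefore choose $\xi_n$ at which this entry has modulus $e^{-3}$.

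Pass to a limit $M$ of $M_n(\xi_n)$. Then $\det M=1$ and $\|M\|\le e^2$, while $|M_{11}|\ge1$ by (14). For some constants $\beta_k$ of modulus one,
$$2g_j(z)=\beta_1M_{11}e^{t_jz}+(\beta_2\varrho_jM_{12}+\beta_3M_{21})+\beta_4\varrho_jM_{22}e^{-t_jz}.$$
Since $g_j$ is zero-free, the last two coefficients vanish. As $M_{21}\ne0$, we get $\varrho_j\ne0$ and then $M_{22}=0$. Hence $1=|M_{12}M_{21}|\le e^{-1}$, a contradiction. ∎

We can now prove the main result.

**Theorem III.8.** Fix $t_1,t_2>0$ with $t_1+t_2=1$. The best decay rate of the uniform cantilever over admissible dampings has the following properties.

i) As $\sigma\to0$,
$$\omega^*(\sigma)=(1+o(1))\log(1/\sigma).$$
The matched tip dampers $k_i=Z_i$, with $\gamma_i=0$, attain this asymptotic rate.

ii) If $t_1\ne t_2$, there is $C=C(t_1,t_2)$ such that
$$C^{-1}\log(1+1/\sigma)\le\omega^*(\sigma)\le C\log(1+1/\sigma)\qquad\text{for all }\sigma>0 .$$
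If $t_1=t_2$, these bounds hold for all sufficiently small and all sufficiently large $\sigma$.

*Proof.* Proposition III.3 gives all the lower bounds. The upper bound in ii) follows from i) for small $\sigma$, from Proposition III.4 for large $\sigma$, and from Proposition III.5 on compact subsets of $(0,\infty)$. It remains to prove the upper bound in i).

Put $\Lambda=\log(1/\sigma)$. Suppose that, for some $\epsilon>0$, a sequence of admissible dampings has $\sigma\to0$ and $\omega>R=(1+6\epsilon)\Lambda$. We omit the sequence index, and write $f\preceq g$ when $|f|\le e^{o(\Lambda)}g$ uniformly in the stated variables.

Apply Lemma III.2 with $\theta R=(1+5\epsilon)\Lambda$, use its normalized minors, and put $F=y_{qq}(1)$. By Propositions III.5 and III.6, we may assume that $a_i|_{(\zeta,1]}\to\delta_1$, where $1/R\le\zeta\to0$. In particular $m_i:=a_i((\zeta,1])\to1$.

*Step 1: comparison with two strings.* Set $\varphi_i(x)=\Phi_i(x,\eta)(G_{ii},1)^T$ and $F_i=\varphi_i^q(1)$. Since $\mu((\eta,1])=O(\log\Lambda)$, equations (6)–(8) give, for $\eta\le x\le1$ and $|\lambda|\le\theta R$,
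$$\varphi_i\preceq e^{t_i|\operatorname{Re}\lambda|x},\qquad h\preceq\sigma e^{|\operatorname{Re}\lambda|x},\qquad y-\varphi_1\otimes\varphi_2\preceq\sigma^2e^{|\operatorname{Re}\lambda|x}.\tag{15}$$
By (9), (11) and Lemma II.1 i),
$$|F(\lambda)|=e^{\operatorname{Re}\lambda+o(\Lambda)}\qquad(|\lambda|\le(1+4\epsilon)\Lambda).\tag{16}$$
Equations (15) and (16) show that $F_1F_2$ is zero-free on $|\lambda|\le r\Lambda$ for each fixed $r<1$. For $s>0$, positivity gives $F_i(s)\ge\cosh(t_is(1-\eta))$. Another application of Lemma II.1 i) yields
$$F_i(-s)\preceq e^{-t_is}\qquad(0\le s\le r\Lambda,\ r<1).\tag{17}$$

From now on $\lambda=-s$, with $0<s\le(1+4\epsilon)\Lambda$. Put $B_i=\varphi_i^p(1)$. Call a sequence of values of $s$ *good* if $|B_i|=e^{t_is+o(\Lambda)}$ for both $i$. By (12), $y_{pp}(1)\to\sinh(t_1\lambda)\sinh(t_2\lambda)$ for fixed $\lambda$. Hence (9), (15) and Lemma II.1 ii) give good values in every interval $[\alpha\Lambda,\beta\Lambda]$ with $0<\alpha<\beta\le1+4\epsilon$.

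*Step 2: the impedance mismatch at the tip.* On $[\zeta,1]$, solve the Riccati equation
$$db_i=da_i-t_is\,b_i(2-b_i)\,dx,\qquad b_i(\zeta)=0.$$
Its solution satisfies $0\le b_i\le m_i<3/2$. Define $\chi_i(s)=1-b_i(1)$. Integration gives
$$t_is\int_\zeta^1b_i\le2(\chi_i+m_i-1)\le3.\tag{18}$$
Differentiation in $s$ shows that $b_i$ is nonincreasing in $s$, and that
$$\chi_i'(s)=t_i\int_\zeta^1b_i(2-b_i)\exp\Big(-2t_is\int_x^1(1-b_i)\Big)dx\ge0.\tag{19}$$
When $s$ increases, the factor $b_i(2-b_i)$ grows by a factor of at most $4$, and $s(1-b_i)$ decreases by at most $R|m_i-1|=o(\Lambda)$. Thus
$$\chi_i'(\tilde s)\preceq\chi_i'(s)\qquad(\tilde s\ge s).\tag{20}$$

String $i$ has the solutions
$$j_i(x)=\exp\Big(-t_is\int_x^1(1-b_i)\Big)\binom1{b_i(x)-1},\qquad\ell_i(x)=\Phi_i(1,x)^{-1}e_q .$$
On $[\zeta,1]$ they satisfy $|j_i|\le Ce^{-t_is(1-x)}$, $|\ell_i|\le Ce^{t_is(1-x)}$ and $\det(j_i,\ell_i)=1$. We have $\varphi_i=B_ij_i+\det(j_i,\varphi_i)\ell_i$. Evaluating this constant determinant at $\zeta$ gives
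$$\varphi_i-B_ij_i\preceq e^{-t_isx},\qquad F_i+B_i\chi_i\preceq e^{-t_is}.\tag{21}$$
By (17), $\chi_i(s)\preceq e^{-2t_is}$ at good values $s\le r\Lambda$.

Given $r'<1$, choose good values in two disjoint closed subintervals of $(r',1)$, scaled by $\Lambda$. The mean value theorem gives a point between them where $\chi_i'\preceq e^{-2t_ir'\Lambda}$. By (20), this bound persists for larger $s$. Integrating, and letting $r'\to1$, we obtain
$$\chi_i(s)\preceq\sigma^{2t_i}\qquad(\Lambda\le s\le(1+4\epsilon)\Lambda).\tag{22}$$

*Step 3: the coupling term.* Take a good $s\ge(1+\epsilon)\Lambda$. Below, $\alpha>0$ is a sufficiently small constant depending on $\epsilon,t_1,t_2$. Put $\psi_i(x)=\Phi_i(1,x)^{-1}e_p$, so that $e_q^T\Phi_i(1,x)=(-\psi_i^q,\psi_i^p)$. Equations (7) and (8) give
$$F=F_1F_2-G_{12}^2\psi_1^q(\eta)\psi_2^q(\eta)-2\sigma\int_\eta^1\psi_1^q\psi_2^p\,h .$$
On $[\zeta,1]$ we have $\psi_i=j_i+\chi_i\ell_i$. With $g=-j_1^qj_2^p$, estimate (22) gives $\psi_1^q\psi_2^p+g=O(\sigma^{2\alpha}e^{s(1-x)})$ there. On $[\eta,\zeta]$, it gives $\psi_i\preceq\sigma^{2t_i}e^{t_is}$ by (6). Using (15), we find
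$$F=F_1F_2+2\sigma\int_\zeta^1gh+O(\sigma^{2+\alpha}e^s).$$
By (7), (15) and (21), for $x\ge\zeta$,
$$h(x)+\sigma B_1B_2\int_\zeta^xg\ \preceq\ \sigma e^{|t_1-t_2|s}+\sigma^3e^s.$$
Since $g$ is bounded and $|t_1-t_2|<1$, it follows that
$$F=F_1F_2-\sigma^2B_1B_2\Big(\int_\zeta^1g\Big)^2+O(\sigma^{2+\alpha}e^s).$$

Divide this identity by $B_1B_2$. The left side is $\preceq e^{-2s}\le\sigma^{2+2\epsilon}$ by (16). Equations (21) and (22) give $F_1F_2/(B_1B_2)=\chi_1\chi_2+O(\sigma^{2+\alpha})$. Finally, (18) and (22) give $s\int b_i\to0$, so $\int_\zeta^1g=(1+o(1))/s$. Therefore
$$\chi_1(s)\chi_2(s)=(1+o(1))\,\frac{\sigma^2}{s^2}.\tag{23}$$

*Step 4: the contradiction.* By (22) and (23), $|\chi_1(s)|\ge\sigma^{2t_1}e^{-o(\Lambda)}$. Apply (4) to $U=(u,0)$, where $u=j_1^p$ on $[\zeta,1]$ and $u$ is linear on $[0,\zeta]$. Integration by parts gives
$$0\le s\chi_1(s)+C(\zeta^{-1}+s^2)u(\zeta)^2.$$
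Thus $\chi_1(s)\ge-\sigma^{2t_1(1+\epsilon)}e^{o(\Lambda)}$. Together with the lower bound on $|\chi_1(s)|$, this forces $\chi_1(s)>0$. Then $\chi_2(s)>0$ by (23).

Choose good values $s'\in[(1+\epsilon)\Lambda,(1+2\epsilon)\Lambda]$ and $s''\in[(1+3\epsilon)\Lambda,(1+4\epsilon)\Lambda]$. By positivity and (19), $\chi_1\chi_2$ is at least as large at $s''$ as at $s'$. This contradicts (23), since $s''/s'\ge(1+3\epsilon)/(1+2\epsilon)>1$. ∎

**Remark 1.** The upper bounds place no restriction on the constant $M$ in $\|T(t)\|\le Me^{-wt}$. For uniform beams they therefore limit every refinement of the estimate in [3], whatever Lyapunov function is used.

**Remark 2.** If $t_1\ne t_2$ and $\sigma>0$, the best rate stays finite when arbitrary finite nonnegative measures are allowed. By Proposition III.5, one closed disc contains an eigenvalue of every admissible damping. Every measure damping is a weak limit of admissible ones, and $\Delta$ converges locally uniformly by the argument leading to (12). The same disc therefore contains an eigenvalue of the limit.

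The constant in Theorem III.8 i), however, changes when interior point dampers are allowed.

**Example 1.** Take a free tip and $a_1=a_2=2\delta_{1/2}$. We show that, for small $\sigma$,
$$\omega\ge\frac{\log(1/\sigma)}{\max(t_1,t_2)}-C.\tag{24}$$
Asymptotically, this exceeds $\omega^*(\sigma)$ by a factor of at least $1/\max(t_1,t_2)\in(1,2]$.

Let $\varphi_i=\Phi_i(x,0)e_q$ and $\psi_i=\Phi_i(1,x)^{-1}e_p$. Iterating (7) gives
$$\Delta=e^\lambda-2\sigma^2H+O(\sigma^4e^{|\operatorname{Re}\lambda|}),\qquad H=\iint_{x<x'}(\varphi_1^q\varphi_2^p)(x)\,(\psi_1^q\psi_2^p)(x').$$
Put $m=\min(x,1-x)$, $\mathsf c_i=\cosh\lambda t_im$, $\mathsf s_i=\sinh\lambda t_im$ and $z_i=e^{\lambda t_i(1-m)}$. The solutions are
$$
\begin{array}{lll}
x<1/2:&\varphi_i=(\mathsf s_i,\ \mathsf c_i),&\psi_i=(z_i-\mathsf s_i,\ -z_i-\mathsf c_i),\\
x>1/2:&\varphi_i=(z_i-\mathsf c_i,\ z_i+\mathsf s_i),&\psi_i=(\mathsf c_i,\ -\mathsf s_i).
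\end{array}
$$
Let $Y(m)=\int_0^m\mathsf c_1\mathsf s_2$ and $W(m)=\int_0^m\sinh(\lambda(t_2-t_1)r)\,dr$. Splitting the double integral at the midpoint gives
$$
\begin{aligned}
H=\tfrac12W(\tfrac12)^2&+\int_0^{1/2}Y\,\big[z_1(\mathsf c_2+\mathsf s_2)-z_2(\mathsf c_1+\mathsf s_1)-2z_1z_2\big]\,dm\\
&+\int_0^{1/2}W\,\big[\mathsf s_1z_2-z_1\mathsf c_2+z_1z_2\big]\,dm .
\end{aligned}
$$
Let $\operatorname{Re}\lambda=-s\le0$ and $d=|t_1-t_2|$. Then $|Y|\le e^{sm}$ and $|W|\le e^{sdm}$, and the two brackets are bounded by $4e^{-sm}$ and $3e^{sdm}$. Hence $|H|\le Ce^{sd}$, and
$$|e^{-\lambda}\Delta-1|\le C\sigma^2e^{2s\max(t_1,t_2)}+C\sigma^4e^{2s}.$$
This is at most $1/2$ for $0\le s\le s_0$, where $s_0$ is the right side of (24) with $C$ large. The bound $1/2$ also holds for $0\le\operatorname{Re}\lambda\le1$ when $\sigma$ is small.

The fundamental matrix of (3) and its inverse are bounded on vertical strips, by (6) and Gronwall's inequality. Since $|\Delta|$ is bounded below on $-s_0\le\operatorname{Re}\lambda\le1$, variation of constants bounds the resolvent there. Contractivity bounds it for $\operatorname{Re}\lambda\ge1$. The Gearhart–Prüss theorem gives (24).

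## IV. Conclusions

Viscous damping cannot make a uniform Timoshenko cantilever with distinct wave speeds decay arbitrarily fast. For a fixed speed ratio, the best rate over integrable profiles and tip dampers has order $\tau^{-1}\log(1+1/\sigma)$. Constant damping attains this order for slender beams. For short beams, matched tip dampers are asymptotically optimal in this class, while point dampers at midspan are strictly better.

Three questions are not settled here. The first is whether the best rate is finite for equal wave speeds and intermediate slenderness, where the high-frequency decoupling used in Proposition III.5 is not available. The second is the sharp short-beam rate when interior point dampers are allowed. The third is the extension to the space-varying mass and stiffness considered in [3].
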